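# Learning Curves for Robust Kernel Regression with Unknown Gaussian Design: Filtered Subquantile Minimization and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel regression when the features are Gaussian with an unknown covariance operator, the noise is Gaussian, and an adversary replaces the features and labels of an $\epsilon$ fraction of the sample. We assume polynomial eigenvalue decay, a source condition of order at most one, noise variance at most one, and $\epsilon$ below a constant. We determine the minimax learning curve up to logarithmic factors, jointly in the sample size, the noise level and $\epsilon$. We then prove a second curve for a polynomial-time method: after the features are filtered, every stationary point of the ridge subquantile objective attains it. Wherever the two curves differ by more than logarithmic factors, a low-degree lower bound matches the second. For noiseless labels and constant $\epsilon$, the second exponent is exactly half the first. A polynomial gap also occurs at constant noise, for a range of vanishing $\epsilon$.

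## 1 Introduction

Without outliers, the learning curves of kernel regression are well understood [CDV07, CLKZ21]. Rathnashyam and Gittens [RG] asked what survives in the Gaussian design when both features and labels are corrupted. They proposed minimizing the subquantile of the losses, and aimed to show that its stationary points are nearly minimax. Their regression bounds involve the inverse of an eigenvalue of the covariance, and conditioning assumptions on the feature matrix, so they do not yield a learning curve in infinite dimension. We find that curve. There turn out to be two, one statistical and one computational.

**Definition 1** (Contamination)**.** An adversary sees i.i.d. samples $(x_i,y_i)_{i\le n}$ and replaces at most $\epsilon n$ of them. The learner receives the result $(\tilde x_i,\tilde y_i)_{i\le n}$. We write $P$ for the untouched indices and $Q$ for the others.

**Definition 2** (Gaussian Design)**.** The feature vector is $x\sim\mathcal N(0,\Sigma)$ in a separable Hilbert space $\mathcal H$. The trace-class operator $\Sigma$ is unknown, with positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenvectors $\varphi_j$. The label is $f^*(x)=\sum_jf^*_j\langle x,\varphi_j\rangle\in L^2$ plus independent centered Gaussian noise of variance at most $\sigma^2$. The risk of $f\in\mathcal H$ is $\mathcal E(f)=\mathbb E(\langle f,x\rangle-f^*(x))^2$.

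For $\alpha>1$, $0<r\le1$ and $0\le\sigma\le1$, the class $\mathcal P(\alpha,r,\sigma)$ consists of the models on an infinite-dimensional $\mathcal H$ with
$$\mu_j\le j^{-\alpha},\qquad \sum_j\mu_j^{1-2r}(f_j^*)^2\le1 .$$
An estimator *achieves* $R$ if $\mathcal E(\hat f)\le R$ with probability at least $0.9$, for every model in the class and every adversary.

The case $r=1/2$ is the unit ball of the RKHS. Put $\beta=2\alpha r$ and $\nu=\epsilon^{1+\alpha}n^{-\alpha/2}$, and define
$$R_{\rm stat}=n^{-\beta}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{\beta}{\beta+1}}+\sigma^2\epsilon^2,\qquad
R_{\rm gap}=\max\Big\{\Big(\frac{\sigma^2\epsilon^{3/2}}{n^{1/4}}\Big)^{\frac{2\beta}{2\beta+1}},\ (\sigma^2\nu)^{\frac{2r}{2r+1}},\ \nu^{2r}\Big\}.$$

**Theorem 3** (Main Theorem)**.** *Fix $\alpha>1$ and $0<r\le1$. Let $n$ be large, $0\le\sigma\le1$, and $n^{-1/2}\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. The following hold over $\mathcal P(\alpha,r,\sigma)$, where $\tilde O$ hides powers of $\log n$.*

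1. *Some estimator achieves $\tilde O(R_{\rm stat})$, and none achieves $cR_{\rm stat}$, for a constant $c>0$.*
2. *A polynomial-time algorithm achieves $\tilde O(R_{\rm stat}+R_{\rm gap})$. It uses only the kernel matrix, the labels and $(\alpha,r,\sigma,\epsilon)$.*
3. *For every integer $D\ge1$, an estimator achieving $R_{\rm gap}/(D\log n)^{\beta+3}$ solves, with two calls, an explicit testing problem on which polynomials of degree $D$ have vanishing advantage.*

Part 3 is made precise in Theorem 10. With polylogarithmic $D$, it is the usual low-degree evidence [KWB19] that no polynomial-time method improves the exponents in part 2.

At $\epsilon=n^{-1/2}$ both curves already have the order of the uncorrupted rate, so smaller $\epsilon$ needs no separate treatment. For larger $\epsilon$ they can separate:

| Setting | $R_{\rm stat}$ | $R_{\rm stat}+R_{\rm gap}$ |
|---|---|---|
| $\sigma=0$, constant $\epsilon$ | $n^{-2\alpha r}$ | $n^{-\alpha r}$ |
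| $\sigma=1$, $\alpha=2$, $r=1/2$, $\epsilon=n^{-1/3}$ | $n^{-2/3}$ | $n^{-3/5}$ |

### 1.1 Related Work

*Iterative trimming [BJK15, SS19, ADKS22, RG, RG24].* These works analyze the trimmed objective for corrupted labels, or for corrupted features under boundedness or conditioning assumptions. We use their comparison between retained outliers and discarded inliers. Filtering the features before trimming appears in [PJL20, ADKS22], for finite-dimensional designs with known or well-conditioned covariance.

*Robust nonparametric regression [Chi19, LN26].* Chinot obtains kernel rates when only labels are corrupted. Li and Neykov study minimax rates under full corruption, given an oracle for the $L^2$ norm of the design. In the present model such an oracle amounts to knowing $\Sigma$.

*Efficient regression with unknown covariance [KKM18, DKS19, BP21].* These algorithms use at least about $d^2$ samples in dimension $d$. Our hard instance uses the idea from [DKS19] of matching three moments conditionally on the label.

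*On efficient robust regression with subquadratic samples [ABCS26].* This is the closest work on the computational side. For condition number $\kappa\lesssim1/\epsilon$, it obtains risk $O(\sigma^2\epsilon\kappa)$ from $\tilde O(d/\epsilon^4)$ samples. For larger $\kappa$, it gives a low-degree lower bound of $\tilde\Omega(\min\{d\epsilon^2\kappa^2,\epsilon^2d^2\})$ samples, with a reduction from testing to regression. In the kernel problem both $d$ and $\kappa$ are infinite.

*Sparse singular value certificates [DHPT25].* This work certifies sparse singular values of isotropic Gaussian matrices from roughly $\epsilon^2d^2$ samples, using Schatten norms and graph matrices. Lemma 6 follows that route. By centering the summands we obtain a certificate of degree four, with logarithmic losses, that depends on a trace and not on the dimension. Our filter also builds on the fourth-moment filter of [DKK+16] and the sum-of-squares methods of [HL18, KSS18].

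### 1.2 Contributions

1. We give a polynomial-time feature filter for an unknown Gaussian design in any dimension. After it, every stationary point of the ridge subquantile objective satisfies a risk bound governed by effective dimensions.
2. We derive the learning curve of this method over $\mathcal P(\alpha,r,\sigma)$, and the minimax curve.
3. We prove a low-degree lower bound that accounts for the whole difference between the curves, up to logarithms. Its adversary only simulates an i.i.d. Huber mixture.

## 2 Filtered Subquantile Minimization

Throughout, $n$ is large and $n^{-1/2}\le\epsilon\le\epsilon_0$. Constants $c,C$ depend at most on $\alpha$ and $r$. We set
$$m=\lceil\epsilon n\rceil,\quad \bar\epsilon=\epsilon\log(1/\epsilon),\quad L=\log^4n,\quad \|v\|_\rho^2=\langle v,(\Sigma+\rho)v\rangle,\quad N(\rho)=\operatorname{Tr}\Sigma(\Sigma+\rho)^{-1}.$$
For $S\subseteq[n]$, let $\hat\Sigma_S=\frac1n\sum_{i\in S}\tilde x_i\tilde x_i^\top$. The filter takes a scale $\rho$ and a bound $h\ge\max\{1,N(\rho)\}$, from which it computes
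$$\theta=\epsilon\log^2(1/\epsilon)+hL/\sqrt n,\qquad \gamma=\sqrt{\epsilon\theta}.$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le2$. Evaluation at a point is an example. Optimizing over pseudo-expectations under linear constraints is a semidefinite program.

Let the variable $v$ range over the span of the observed features, and put $q_S(v)=\langle v,(\hat\Sigma_S+\rho)v\rangle$. Each rule below produces scores $\tau_i\ge0$ for $i\in S$ and a threshold $\Theta$. Here $C_1$ is a large absolute constant.

**Rule A** (for $h\le\sqrt n$). Subject to $\tilde{\mathbb E}q_S^2\le1$, maximize $\tilde{\mathbb E}K_S$, where
$$K_S(v)=\frac1n\sum_{i\in S}\langle\tilde x_i,v\rangle^4-3\langle v,\hat\Sigma_Sv\rangle^2 .$$
Set $\tau_i=\frac1n\tilde{\mathbb E}\langle\tilde x_i,v\rangle^4$ for the $m$ indices where this is largest, and $\tau_i=0$ elsewhere. Set $\Theta=C_1\theta$.

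**Rule B** (for $h>\sqrt n$). Add variables $w_1,\dots,w_n$. Impose $\tilde{\mathbb E}q_S^2\le1$ and
$$\tilde{\mathbb E}\|w\|^4\le m^2,\qquad \tilde{\mathbb E}[(w_i^2-w_i)p]=0\quad\text{for all $i$ and all $p$ with }\deg p\le2. \tag{1}$$
Maximize $\sum_{i\in S}\tau_i$, where $\tau_i=\frac1n\tilde{\mathbb E}[w_i^2\langle\tilde x_i,v\rangle^2]$. Set $\Theta=C_1\gamma$.

The regression stage takes a ridge parameter $\lambda$ and a bound $k\ge\max\{1,N(\lambda)\}$. Let $\ell=m+\lceil k\rceil$ and $n_0=n-2m-\ell$. The ridge subquantile objective is
$$F(f)=\min_{J\subseteq S,\ |J|=n_0}F_J(f),\qquad F_J(f)=\frac1n\sum_{i\in J}(\tilde y_i-\langle f,\tilde x_i\rangle)^2+\lambda\|f\|^2 .$$

**Definition 4** (Stationary Point)**.** A point $f$ is *$\zeta$-stationary* if $F_J(f)\le\min F_J+\zeta$ for some $J$ attaining $F(f)$. It is *stationary* if this holds with $\zeta=0$.

Without a filter, one outlier can make $f=0$ stationary. Give it a tiny label $t$ and the feature $-t^{-1}\sum y_ix_i$, where the sum is over the other retained points.

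> **Input:** the corrupted sample and the parameters $\epsilon,\rho,h,\lambda,k,\zeta$.
>
> (1) Set $S=[n]$ and give every index a budget of $1$.
>
> (2) Compute the scores by Rule A or Rule B. If $\sum_{i\in S}\tau_i\le2\Theta$, go to (4).
>
> (3) Subtract $t\tau_i$ from each budget, with $t$ as large as possible while all budgets stay nonnegative. Delete from $S$ the indices with zero budget, and return to (2).
>
> (4) Start from $f=0$. Until $f$ is $\zeta$-stationary, choose $J$ attaining $F(f)$ and replace $f$ by the minimizer of $F_J$.
>
> **Output:** $f$.

Figure 1: Filtered Subquantile Minimization

There are at most $n+1$ semidefinite programs, each of size $n^{O(1)}$, and at most $F(0)/\zeta+1$ ridge regressions. Every step needs only inner products of observed features. As is customary, we count real arithmetic operations and treat the semidefinite programs as solved exactly. A feasible solution within $1/n$ of the optimum would change only constants.

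## 3 Theory

### 3.1 On the Filter

The filter works because the inliers cannot carry much score. In the next two lemmas, $z_1,\dots,z_n$ are i.i.d. $\mathcal N(0,T)$ with $T\preceq I$ and $\operatorname{Tr}T\le h$. The symbol $u$ denotes an $\mathcal H$-valued linear function of the variables $v$. Each conclusion holds simultaneously for all such $u$ and all pseudo-expectations with $\tilde{\mathbb E}\|u\|^4\le4$.

**Lemma 5** (Fourth Moments)**.** *Let $1\le h\le\sqrt n$. With probability at least $0.98$, for all $I\subseteq[n]$ with $|I|\le2m$,*
$$\frac1n\sum_{i\in I}\tilde{\mathbb E}\langle z_i,u\rangle^4\le C\theta,\qquad
\Big|\tilde{\mathbb E}\Big[\frac1n\sum_{i\notin I}\langle z_i,u\rangle^4-3\Big(\frac1n\sum_{i\notin I}\langle z_i,u\rangle^2\Big)^2\Big]\Big|\le C\theta .$$

**Lemma 6** (Sparse Certificate)**.** *Let $\sqrt n<h\le n$. With probability at least $0.98$, the constraints (1) imply $\frac1n\sum_i\tilde{\mathbb E}[w_i^2\langle z_i,u\rangle^2]\le C\gamma$.*

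**Theorem 7** (Surviving Outliers Have Small Leverage)**.** *Consider any Gaussian design with $\max\{1,N(\rho)\}\le h\le cn$ and $\gamma\le c$. With probability at least $0.97$, the filter returns a set $S$ with*
$$|S\cap P|\ge n-2m,\qquad \hat\Sigma_{S\cap Q}\preceq C\gamma(\Sigma+\rho).$$

The proofs are in Appendix B.

### 3.2 Kernelized Regression

Let $f_\lambda=\sum_j\frac{\mu_j}{\mu_j+\lambda}f_j^*\varphi_j$ be the population ridge solution.

**Theorem 8** (Every Stationary Point Is Good)**.** *Consider any Gaussian design with $\max\{1,N(\lambda)\}\le k\le cn$. With probability at least $0.97$, the following holds for all $S$ and $\kappa\ge0$ such that*
$$|S\cap P|\ge n-2m,\qquad \hat\Sigma_{S\cap Q}\preceq\kappa(\Sigma+\lambda),\qquad \bar\epsilon\kappa\le c .$$
*Every $\zeta$-stationary point $f$ satisfies*
$$\mathcal E(f)\le C\Big[\mathcal E(f_\lambda)+\sigma^2\Big(\frac kn+\bar\epsilon^2+\bar\epsilon\kappa\Big)+\zeta(1+\kappa)\Big].$$

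The proof is in Appendix C.1. For $\lambda\le\rho$, Theorem 7 supplies $\kappa=C\gamma\rho/\lambda$.

This explains the shape of $R_{\rm gap}$. Up to logarithms, the filter works up to effective dimension $k_*=\sqrt n/\epsilon$. Beyond that we hold $\rho$ fixed and pay the ratio $\rho/\lambda$. At ridge parameter $\lambda\asymp k^{-\alpha}$, the outliers therefore have leverage about $\epsilon+\psi(k)$, where
$$\psi(k)=\max\{(k/k_*)^{1/2},\ (k/k_*)^{\alpha}\}.$$
Direct substitution shows that $k_g=R_{\rm gap}^{-1/\beta}\ge1$ is the largest $k$ with
$$\sigma^2\epsilon\,\psi(k)\le k^{-\beta}\quad\text{and}\quad\epsilon\,\psi(k)\le1. \tag{2}$$
Appendix C.2 chooses the parameters and proves the upper bounds in Theorem 3.

When $\mathcal H=\mathbb R^d$ and $\Sigma$ is invertible, the proofs allow $\lambda=\rho=0$ and $k=h=d$. This gives a bound with no condition number.

**Corollary 9** (Linear Regression)**.** *In that setting, let $n\ge C(d+\epsilon^2d^2\log^8n)$. With probability at least $0.9$, every stationary point after filtering has risk*
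$$\tilde O\big(\sigma^2(d/n+\epsilon^2+\epsilon^{3/2}d^{1/2}n^{-1/4})\big).$$

### 3.3 Lower Bounds

Let $\mathbb P_0$ be the law of $2n$ independent standard Gaussian pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. For another law $\mathbb P_1$, define
$$\mathrm{Adv}_D=\sup_p\frac{\mathbb E_1p-\mathbb E_0p}{\sqrt{\operatorname{Var}_0p}} .$$
The supremum is over nonconstant $p$ that are polynomials of total degree at most $D$ in the $x_i$. Their coefficients may be arbitrary square-integrable functions of the labels.

**Theorem 10** (Low-Degree Lower Bound)**.** *Assume the setting of Theorem 3. For every integer $D\ge1$, there are $d\le2Dn\log n$ and an explicit law $\mathbb P_1$ with these properties.*

1. *$\mathrm{Adv}_D\le C/\log n$.*
2. *Two calls to any estimator achieving $R_{\rm gap}/(D\log n)^{\beta+3}$, and $\mathrm{poly}(n,d)$ further operations, give a test that accepts with probability $o(1)$ under $\mathbb P_0$ and at least $0.8-o(1)$ under $\mathbb P_1$.*

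**Proposition 11** (Statistical Lower Bound)**.** *In the same setting, no estimator achieves $cR_{\rm stat}$.*

Both proofs are in Appendix D. The second uses standard arguments.

## 4 Discussion

**Theory.** The approach of [RG] succeeds for regression after three changes: filter the features, add a ridge penalty, and measure prediction risk. The resulting exponents are optimal in the low-degree framework. The low-degree bound is unconditional, but hardness for all polynomial-time algorithms would require the low-degree conjecture for our testing problem.

**Interpretability.** The three terms of $R_{\rm gap}$ correspond to three attacks. In the first, the outliers hide behind a small deficit in the variance of the signal direction. In the second, they make a weak direction look like one of the leading $k_*$ directions. In the third, the direction is so weak that they conceal the signal even when the labels are noiseless.

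**General Assumptions.** Gaussian features are an idealization, shared with [CLKZ21, RG], and Rule A uses their exact fourth moments. The tuning uses $\alpha,r,\sigma,\epsilon$. We have not optimized the logarithms, the constant $\epsilon_0$ or the running time.

**Future Work.** It remains open to treat source exponents $r>1$, to find the corresponding curves for classification, and to base the gap on a standard average-case assumption.

## A Probability Theory

Let $z_i$ be i.i.d. $\mathcal N(0,T)$ with $T\preceq I$, $\operatorname{Tr}T\le h$ and $1\le h\le n$. Put $Y_i=z_iz_i^\top-T$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

**Lemma 12.** *With probability at least $0.99$, for all $I\subseteq[n]$ and $j\ge1$ with $|I|\le j\le n$,*
$$\Big\|\frac1n\sum_iY_i\Big\|\le C\sqrt{h/n},\qquad \Big\|\sum_{i\in I}z_iz_i^\top\Big\|\le C\big(h+j\log(en/j)\big).$$

**Proof.** By [KL17], the first norm has expectation at most $C(\sqrt{\|T\|\operatorname{Tr}T/n}+\operatorname{Tr}T/n)$. Apply Markov's inequality.

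For $|I|=j$, the operator with columns $(z_i)_{i\in I}$ has expected norm at most $\sqrt h+\sqrt j$, by the Chevet–Gordon inequality. Its norm is a $1$-Lipschitz function of standard Gaussians. Gaussian concentration and a union bound, over $j$ and the at most $(en/j)^j$ sets of size $j$, give the second bound. ∎

We apply this to $z_i=(\Sigma+\rho)^{-1/2}x_i$, for which $\operatorname{Tr}T=N(\rho)$. If $h/n$ and $|I|/n$ are below a small constant, the lemma gives
$$\tfrac12(\Sigma+\rho)\preceq\frac1n\sum_{i\notin I}x_ix_i^\top+\rho\preceq2(\Sigma+\rho). \tag{3}$$

**Lemma 13.** *Let $h\ge\sqrt n$. Let $\mathcal M$ be the $n^2\times n^2$ matrix whose entry in row $(a_1,a_3)$ and column $(a_2,a_4)$ is $\operatorname{Tr}(Y_{a_1}Y_{a_2}Y_{a_3}Y_{a_4})$ if the four indices are distinct, and zero otherwise. Then $\mathbb E\|\mathcal M\|\le CLnh^2$.*

**Proof.** We iterate the noncommutative Khintchine inequality, as in [HP93, BLNvH25]. By truncation and Fatou's lemma, we may take $T=\operatorname{diag}(t_i)$ in finite dimension.

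*Decoupling.* Assign each index independently and uniformly to one of four sets $V_1,\dots,V_4$. Let $\mathcal M^V$ keep only the entries with $a_j\in V_j$ for all $j$. Then $\mathcal M=4^4\,\mathbb E_V\mathcal M^V$, so it suffices to treat a fixed partition.

Write $z_a=(z_a'+z_a'')/\sqrt2$ with independent $z_a',z_a''\sim\mathcal N(0,T)$. Then $\mathbb E[z_a'z_a''^\top\mid z_a]=Y_a/2$. Hence $\mathcal M^V=16\,\mathbb E[\mathcal X\mid z]$, where
$$\mathcal X_{(a_1,a_3),(a_2,a_4)}=\prod_{j=1}^4\langle z''_{a_j},z'_{a_{j+1}}\rangle=\sum_{i_1,\dots,i_4}\prod_{j=1}^4t_{i_j}\,g''_{a_ji_j}\,g'_{a_{j+1}i_j}$$
for $a_j\in V_j$, with $a_5=a_1$. The matrix $\mathcal X$ is multilinear in eight independent standard Gaussian arrays, the restrictions of $g'$ and $g''$ to the four sets. By Jensen's inequality it suffices to bound $\mathbb E\|\mathcal X\|$.

*Flattening.* Let $p$ be the least even integer above $\log n$, and let $\|\cdot\|_p$ be the Schatten norm. The noncommutative Khintchine inequality states that
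$$\mathbb E\Big\|\sum_ig_iA_i\Big\|_p^p\le p^{p/2}\big(\|A_{\rm row}\|_p^p+\|A_{\rm col}\|_p^p\big),$$
where $A_{\rm row}$ and $A_{\rm col}$ are the horizontal and vertical concatenations of the $A_i$. Apply it to each of the eight arrays in turn. This bounds $\mathbb E\|\mathcal X\|$ by $Cp^4$ times the largest Schatten norm among $2^8$ deterministic matrices. Each is obtained from the coefficient tensor by assigning the index pair of every array to the row side or the column side.

Each such matrix is a Kronecker product of eight factors, one for each $a_j$ and each $i_j$. The index $a_j$ occurs in two arrays and in the original row or column label. The index $i_j$ occurs in two arrays. Call an index *one-sided* if all its occurrences lie on the same side.

- A one-sided $a_j$ contributes a vector of norm at most $\sqrt n$.
- A one-sided $i_j$ contributes a vector of norm $(\sum_i t_i^2)^{1/2}\le\sqrt h$.
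- Any other index contributes a diagonal matrix padded with zeros, of Schatten norm at most $n^{1/p}\le e$.

If $a_j$ and $a_{j+1}$ are both one-sided, they lie on opposite sides, so $i_j$ is not one-sided. Thus four one-sided sample indices leave no one-sided coordinate index, and three leave at most two. Every Schatten norm is therefore at most $C\max\{n^2,n^{3/2}h,nh^2\}=Cnh^2$. ∎

## B Proofs for Structural Results

We use three consequences of the positivity of $\tilde{\mathbb E}$.

- Cauchy–Schwarz holds for Hilbert-valued polynomials of degree at most two.
- A product of two nonnegative quadratic forms is a sum of squares, so its pseudo-expectation is nonnegative.
- For self-adjoint $A,A'$, we have $|\tilde{\mathbb E}[\langle u,Au\rangle\langle u,A'u\rangle]|\le\|A\|\|A'\|\,\tilde{\mathbb E}\|u\|^4$.

### B.1 Proof of Lemma 5

**Proof.** Regard $Y_i$ as a vector in the space of symmetric Hilbert–Schmidt operators. Then $\mathbb E\langle Y_i,M\rangle^2=2\operatorname{Tr}(TMTM)\le2\|M\|_F^2$. Since $\|Y_i\|_F\le\|z_i\|^2+h$, we also have $\mathbb E\max_i\|Y_i\|_F^2\le C(h+\log n)^2$.

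Let $\mathcal R=\mathbb E\|\frac1n\sum_i\varepsilon_iY_i\otimes Y_i\|$, with independent signs $\varepsilon_i$. Rudelson's inequality [Rud99], applied in the span of the $Y_i$, states that
$$\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_iY_i\otimes Y_i\Big\|\le C\sqrt{\log n}\,\max_i\|Y_i\|_F\,\Big\|\sum_iY_i\otimes Y_i\Big\|^{1/2}.$$
With symmetrization, this gives $\mathcal R\le Chn^{-1/2}(\log n)^{3/2}\sqrt{2+2\mathcal R}$. As $h\le\sqrt n$, it follows that $\mathcal R\le ChL/\sqrt n\le C\theta$. By symmetrization and Markov's inequality, with probability at least $0.995$,
$$\Big\|\frac1n\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\le C\theta. \tag{4}$$

For $U\succeq0$ with $\operatorname{Tr}U\le4$, put $a_i(U)=\langle Y_i,UY_i\rangle$. Diagonalizing $U$ and using Gaussian hypercontractivity gives $\|a_i(U)\|_{L^p}\le32p^2$. Hence $\mathbb E(a_i(U)-t_0)_+\le C\epsilon$ for $t_0=C\log^2(1/\epsilon)$. Symmetrization and contraction then give
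$$\mathbb E\sup_U\frac1n\sum_i(a_i(U)-t_0)_+\le C(\epsilon+\mathcal R).$$
So with probability at least $0.995$, for all such $U$ and all $|I|\le2m$,
$$\frac1n\sum_{i\in I}a_i(U)\le\frac{2m}nt_0+\frac1n\sum_i(a_i(U)-t_0)_+\le C\theta. \tag{5}$$

Assume (4), (5) and the event of Lemma 12. Take $U=\tilde{\mathbb E}[uu^\top\otimes uu^\top]$ and $t=\langle u,Tu\rangle$. Then $\langle z_i,u\rangle^2=t+\langle Y_i,uu^\top\rangle$, so $\tilde{\mathbb E}\langle z_i,u\rangle^4\le8+2a_i(U)$. The first claim follows from (5).

For the second, expand
$$\frac1n\sum_i\langle z_i,u\rangle^4=t^2+2t\Big\langle u,\frac1n\sum_iY_iu\Big\rangle+\frac1n\sum_i\langle Y_i,uu^\top\rangle^2 .$$
By Lemma 12 and (4), its pseudo-expectation is $3\tilde{\mathbb E}t^2+O(\theta)$. By the first claim, removing the indices in $I$ changes this by $O(\theta)$.

Finally, Lemma 12 gives $\frac1n\sum_{i\notin I}\langle z_i,u\rangle^2=t+\langle u,Eu\rangle$ with $\|E\|\le C(\sqrt{h/n}+\bar\epsilon)\le C\min\{1,\theta\}$. The square of this quantity therefore has pseudo-expectation $\tilde{\mathbb E}t^2+O(\theta)$. ∎

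### B.2 Proof of Lemma 6

**Proof.** Gaussian tail bounds and Lemmas 12 and 13 show that, with probability at least $0.98$,
$$\max_a\|z_a\|^2\le Ch,\quad \max_{a\ne b}\langle z_a,z_b\rangle^2\le Ch\log n,\quad \Big\|\sum_az_az_a^\top\Big\|\le Cn,\quad \|\mathcal M\|\le CLnh^2. \tag{6}$$
Define
$$A=\sum_aw_aY_a,\qquad A_b=A-w_bY_b,\qquad Z_{ab}=Y_aY_b+Y_bY_a,\qquad W=\sum_{a<b}w_aw_bZ_{ab}.$$
Then $A^2=\sum_aw_a^2Y_a^2+W$.

*Bounding $W$.* In $\|W\|_F^2$, separate the disjoint pairs of indices from the overlapping ones. This gives the polynomial identity
$$\|W\|_F^2=\langle w\otimes w,\mathcal M(w\otimes w)\rangle+\sum_bw_b^2\|A_bY_b+Y_bA_b\|_F^2-\sum_{a<b}w_a^2w_b^2\|Z_{ab}\|_F^2. \tag{7}$$
For every real vector $w$, (6) gives
$$\|A_bz_b\|\le\Big\|\sum_{a\ne b}w_a\langle z_a,z_b\rangle z_a\Big\|+\|w\|_1\|z_b\|\le C\sqrt{nh\log n}\,\|w\|,$$
$$\|A_b\|_F\le C\sqrt n\Big(\sum_aw_a^2\|z_a\|^2\Big)^{1/2}+\|w\|_1\|T\|_F\le C\sqrt{nh}\,\|w\|.$$
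Since $\|A_bY_b\|_F\le\|A_bz_b\|\|z_b\|+\|A_b\|_F$, we obtain
$$\|A_bY_b+Y_bA_b\|_F^2\le Cnh^2\log n\,\|w\|^2 .$$
This is an inequality between quadratic forms, so it remains valid under $\tilde{\mathbb E}$ after multiplication by $w_b^2$. By (6), (7) and (1),
$$\tilde{\mathbb E}\|W\|_F^2\le CLnh^2\,\tilde{\mathbb E}\|w\|^4\le CLnh^2m^2 .$$

*Bounding the score.* Let $s=\sum_a\tilde{\mathbb E}[w_a^2\langle z_a,u\rangle^2]$. Cauchy–Schwarz gives $\tilde{\mathbb E}\|u\|^2\le2$ and $\tilde{\mathbb E}[\|w\|^2\|u\|^2]\le2m$. Using (1) to exchange $w_a^2$ and $w_a$,
$$s=\tilde{\mathbb E}\langle u,Au\rangle+\tilde{\mathbb E}[\|w\|^2\langle u,Tu\rangle]\le\big(2\tilde{\mathbb E}\|Au\|^2\big)^{1/2}+2m .$$
As quadratic forms, $\|Y_au\|^2\le Ch\langle z_a,u\rangle^2+2\|u\|^2$. Therefore
$$\tilde{\mathbb E}\|Au\|^2\le Chs+4m+\tilde{\mathbb E}\langle uu^\top,W\rangle\le Chs+4m+Cmh\sqrt{Ln}.$$
Solving for $s$ gives
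$$\frac sn\le C\Big(\epsilon+\frac hn+L^{1/4}\sqrt{\epsilon h/\sqrt n}\Big).$$
Since $h\le n$ and $\epsilon\ge n^{-1/2}$, we have $h/n\le\sqrt{\epsilon h/\sqrt n}$. The right side is thus at most $C\gamma$. ∎

### B.3 Proof of Theorem 7

**Proof.** Take $z_i=(\Sigma+\rho)^{-1/2}x_i$ and $u=(\Sigma+\rho)^{1/2}v$. Assume the events of Lemma 12 and of Lemma 5 or 6, according to the rule used. Write $G=S\cap P$, $O=S\cap Q$ and $b(v)=\langle v,\hat\Sigma_Ov\rangle$.

Suppose that $|G|\ge n-2m$. By (3), $\|u\|^2\le2q_S(v)$, so every feasible pseudo-expectation has $\tilde{\mathbb E}\|u\|^4\le4$. We claim:

- (a) $\sum_{i\in G}\tau_i\le\Theta$.
- (b) If $\sum_{i\in S}\tau_i\le2\Theta$, then $b(v)\le C\gamma$ for every vector $v$ with $q_S(v)=1$.

*Rule B.* Substituting $w_i=0$ for $i\notin G$ preserves (1), so Lemma 6 gives (a). For (b), evaluation at $(v,\mathbf 1_O)$ is feasible and has objective value $b(v)$.

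*Rule A.* At most $m$ scores are nonzero, so the first bound of Lemma 5 gives (a). For (b), let $b_4(v)=\frac1n\sum_{i\in O}\langle\tilde x_i,v\rangle^4$. Then
$$K_S=K_G+b_4-6b\,\langle v,\hat\Sigma_Gv\rangle-3b^2. \tag{8}$$
Since $|O|\le m$, the maximizing pseudo-expectation has $\tilde{\mathbb E}b_4\le\sum_i\tau_i\le2\Theta$. By (8) and Lemma 5, the optimal value is at most $C\theta$.

In particular, $K_S(v)\le C\theta$ for every vector $v$ with $q_S(v)=1$. Applying (8) and Lemma 5 to evaluation at this vector gives $b_4(v)\le C\theta+6b(v)$. Cauchy–Schwarz gives $b(v)^2\le(m/n)b_4(v)$. Together these imply $b(v)\le C(\sqrt{\epsilon\theta}+\epsilon)\le C\gamma$.

*Conclusion.* By (a), every execution of step (3) charges the outliers at least as much as the inliers. The outliers have total budget at most $m$, so at most $m$ inliers are deleted. By induction, $|G|\ge n-2m$ throughout.

At termination, (b) and (3) give
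$$\hat\Sigma_O\preceq C\gamma(\hat\Sigma_S+\rho)\preceq C\gamma\big(\hat\Sigma_O+2(\Sigma+\rho)\big).$$
The first inequality extends from the span of the data to all of $\mathcal H$, because both empirical operators vanish on the orthogonal complement. Since $C\gamma\le1/2$, rearranging proves the theorem. ∎

## C Proofs for Kernelized Regression

### C.1 Proof of Theorem 8

**Proof.** Let $\xi_i=y_i-\langle f_\lambda,x_i\rangle$. This variable is centered and jointly Gaussian with $x_i$. Its variance is $s^2\le\sigma^2+\mathcal E(f_\lambda)$, and $\mathbb E\xi_ix_i=\lambda f_\lambda$. Put $\chi=(\ell/n)\log(en/\ell)$, and note that $\chi^2\le C(\bar\epsilon^2+k/n)$.

Apply Lemma 12 to $(\Sigma+\lambda)^{-1/2}x_i$ and, if $s>0$, to $\xi_i/s$. Also apply Markov's inequality, using $\mathbb E\,\xi_i^2\|(\Sigma+\lambda)^{-1/2}x_i\|^2\le3s^2k$. With probability at least $0.97$, (3) holds with $\lambda$ in place of $\rho$, and for all $\Delta\in\mathcal H$ and $|I|\le4\ell$,
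$$\frac1n\sum_{i\in I}\langle\Delta,x_i\rangle^2\le C\chi\|\Delta\|_\lambda^2,\quad
\frac1n\sum_{i\in I}\xi_i^2\le C\chi s^2,\quad
\Big\langle\Delta,\frac1n\sum_{i=1}^n\xi_ix_i-\lambda f_\lambda\Big\rangle\le Cs\sqrt{\frac kn}\,\|\Delta\|_\lambda. \tag{9}$$

Let $f$ be $\zeta$-stationary with set $J$, and let $f_+$ minimize $F_J$. Put $\Delta=f-f_\lambda$ and $e_i=\tilde y_i-\langle f,\tilde x_i\rangle$. The normal equations give
$$\lambda f-\frac1n\sum_{i\in J}e_i\tilde x_i=(\hat\Sigma_J+\lambda)(f-f_+).$$
Take the inner product with $\Delta$, and use $e_i=\xi_i-\langle\Delta,x_i\rangle$ for $i\in P$. This yields
$$\langle\Delta,(\hat\Sigma_{J\cap P}+\lambda)\Delta\rangle=T_1+T_2+T_3,$$
where
$$T_1=\Big\langle\Delta,\frac1n\sum_{J\cap P}\xi_ix_i-\lambda f_\lambda\Big\rangle,\quad
T_2=\frac1n\sum_{J\cap Q}e_i\langle\Delta,\tilde x_i\rangle,\quad
T_3=\langle\Delta,(\hat\Sigma_J+\lambda)(f-f_+)\rangle .$$

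The complement of $J\cap P$ has at most $3m+\ell\le4\ell$ elements. By (3), the left side is at least $\frac12\|\Delta\|_\lambda^2$. By (9) and Cauchy–Schwarz on that complement,
$$T_1\le Cs\big(\sqrt{k/n}+\chi\big)\|\Delta\|_\lambda .$$

At least $\ell$ indices of $S\cap P$ lie outside $J$, and each has squared residual at least $\max_{i\in J}e_i^2$. Averaging over $\ell$ of them and using (9) gives $\max_{i\in J}e_i^2\le C\log(1/\epsilon)(s^2+\|\Delta\|_\lambda^2)$. Since $|J\cap Q|\le m$, Cauchy–Schwarz gives
$$T_2\le C\sqrt{\bar\epsilon\kappa}\,(s+\|\Delta\|_\lambda)\|\Delta\|_\lambda .$$

Finally, $\langle f-f_+,(\hat\Sigma_J+\lambda)(f-f_+)\rangle=F_J(f)-F_J(f_+)\le\zeta$, and $\hat\Sigma_J+\lambda\preceq(2+\kappa)(\Sigma+\lambda)$. Hence $T_3\le\sqrt{\zeta(2+\kappa)}\,\|\Delta\|_\lambda$.

As $\bar\epsilon\kappa\le c$, the quadratic part of $T_2$ can be absorbed on the left. We obtain
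$$\|\Delta\|_\lambda^2\le Cs^2\big(k/n+\bar\epsilon^2+\bar\epsilon\kappa\big)+C\zeta(1+\kappa).$$
The factor multiplying $s^2$ is bounded by a constant, and $\mathcal E(f)\le2\mathcal E(f_\lambda)+2\|\Delta\|_\lambda^2$. This proves the theorem. ∎

### C.2 Proof of the Upper Bounds in Theorem 3

**Proof.** Put $c_\alpha=\alpha/(\alpha-1)$. Every model in $\mathcal P(\alpha,r,\sigma)$ satisfies
$$N(\lambda)\le\int_0^\infty\min\{1,t^{-\alpha}/\lambda\}\,dt=c_\alpha\lambda^{-1/\alpha},\qquad
\mathcal E(f_\lambda)=\sum_j\frac{\lambda^2\mu_j(f_j^*)^2}{(\mu_j+\lambda)^2}\le\lambda^{2r}.$$
The last step uses $\mu_j^{2r}\lambda^{2-2r}\le(\mu_j+\lambda)^2$.

*Polynomial time.* Let $k_0=\min\{n,(n/\sigma^2)^{1/(\beta+1)},k_g\}$, so that $k_0^{-\beta}\le R_{\rm stat}+R_{\rm gap}$. Let $\Lambda=\log^7n$. If $k_0<\Lambda$, output zero, whose risk is at most $1\le\Lambda^\beta k_0^{-\beta}$. Otherwise run Figure 1 with
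$$k=\frac{k_0}\Lambda,\quad h=\frac{\min\{k_0,k_*\}}\Lambda,\quad \lambda=\Big(\frac{c_\alpha}k\Big)^\alpha,\quad \rho=\Big(\frac{c_\alpha}h\Big)^\alpha,\quad \zeta=n^{-1-\beta}.$$
Then $1\le h\le k\le cn$, $N(\lambda)\le k$ and $N(\rho)\le h$. Moreover, using (2) for the last inequality,
$$\gamma\le\bar\epsilon+(\log n)^{-3/2}\min\{1,k_0/k_*\}^{1/2}\le c,\qquad \rho/\lambda=\max\{1,k_0/k_*\}^\alpha\le1/\epsilon .$$
Theorem 7 supplies $\kappa=C\gamma\rho/\lambda\le C(\bar\epsilon+\psi(k_0))$. This value also satisfies
$$\bar\epsilon\kappa\le C\gamma\log(1/\epsilon)\le C\big(\epsilon\log^2(1/\epsilon)+(\log n)^{-1/2}\big)\le c .$$
Theorem 8 therefore bounds the risk by
$$C\big[\Lambda^\beta k_0^{-\beta}+\sigma^2k_0/n+\sigma^2\bar\epsilon^2+\sigma^2\bar\epsilon\,\psi(k_0)+n^{-\beta}\big].$$
By (2) and the choice of $k_0$, this is $\tilde O(R_{\rm stat}+R_{\rm gap})$.

With probability at least $0.99$, $F(0)\le\frac1n\sum_iy_i^2\le200$. Step (4) then takes at most $200n^{1+\beta}+1$ iterations, and we stop it there in any case. The total failure probability is below $0.1$.

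*Unrestricted time.* Take $h=k=\min\{cn,(n/\sigma^2)^{1/(\beta+1)}\}$ and $\rho=\lambda=(c_\alpha/k)^\alpha$. Use Rule B, but maximize only over evaluations at actual points $(v,w)$, and set $\Theta=C_1(\bar\epsilon+k/n)$.

Claim (a) of Appendix B.3 now follows from Lemma 12. The rest of that proof gives $\kappa=C(\bar\epsilon+k/n)$. Theorem 8 bounds the risk by $C(k^{-\beta}+\sigma^2k/n+\sigma^2\bar\epsilon^2)=\tilde O(R_{\rm stat})$. ∎

## D Proofs for the Lower Bounds

Put $\eta=\epsilon/2$. Since $\epsilon n\ge\sqrt n$, an adversary can simulate $n$ samples from any Huber mixture of rate $\eta$, except with probability $o(1)$.

### D.1 Proof of Theorem 10

**Proof.** *Parameters.* Let $d=\lceil D\min\{k_g,k_*\}\log n\rceil$, and set
$$g=\begin{cases}\psi(k_g)/2&\text{if }k_g\le k_*,\\ 1-1/(2\psi(k_g))&\text{if }k_g>k_*\text{ and }\epsilon\psi(k_g)<1,\\ 1&\text{if }\epsilon\psi(k_g)=1,\end{cases}
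\qquad b=\sqrt{\frac{\eta g}{32\log n}},\qquad M=\sqrt{\frac g\eta}.$$
In all three cases, $Dg^2k_*\log n\le d\le2Dn\log n$.

*Matching three moments.* Fix $y$ with $y^2\le4\log n$. Put $t=by$ and $\omega=(1-\eta)/\eta$, so that $t^2\le\eta g/8$. We need a random variable $X_y$ whose first three moments are
$$m_1=-\omega t,\qquad m_2=\omega(g-t^2),\qquad m_3=-\omega(t^3-3tg).$$
These numbers satisfy $\omega g/2\le m_2\le M^2$, $m_1^2\le m_2/4$ and $|m_3|\le6|m_1|m_2$. The required variance $V$ is thus at least $3m_2/4$. The required third central moment $V_3$ satisfies $|V_3|\le5m_2^{3/2}$.

The mean-zero law on the two roots of $s^2-(V_3/V)s-V$ has variance $V$ and third moment $V_3$. Shifting it by $m_1$ gives $X_y$, and $|X_y|\le9M$.

Let $Z$ be an independent standard Gaussian. Define
$$A_y=(1-\eta)\,\mathcal N(by,1-g)+\eta\,\mathrm{Law}(X_y+Z)\quad\text{if }y^2\le4\log n,$$
and $A_y=\mathcal N(0,1)$ otherwise. Let $H_j(y)=\mathbb E_{A_y}\mathrm{He}_j/\sqrt{j!}$, where $\mathrm{He}_j$ is the monic Hermite polynomial.

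The means of $\mathrm{He}_j$ under the two components are $\mathbb E(t+\mathrm i\sqrt gZ)^j$ and $\mathbb EX_y^j$. Hence $H_1=H_2=H_3=0$. For $j\ge4$, the first mean has modulus at most $(2\sqrt{gj})^j$. Using $j!\ge(j/e)^j$, we get
$$|H_j(y)|\le(4\sqrt g)^j+\eta(9M)^j\le2\eta(9M)^j. \tag{10}$$

*The planted law.* To sample from $\mathbb P_1$, first draw $v$ uniformly from the unit sphere in $\mathbb R^d$. Then draw $2n$ independent pairs as follows. Take $y\sim\mathcal N(0,1)$, take $\langle v,x\rangle\sim A_y$, and let the component of $x$ in $v^\perp$ be an independent standard Gaussian.

*Part 1.* We follow the Hermite computation in [MW21]. For a multi-index $I$, the normalized Hermite polynomial $h_I$ satisfies
$$\mathbb E[h_I(x)\mid y,v]=H_{|I|}(y)\sqrt{|I|!/I!}\;v^I .$$
The labels are independent of $v$ and have the same law under both hypotheses. Let $v'$ be an independent copy of $v$. Orthonormality, Cauchy–Schwarz and the multinomial theorem give
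$$1+\mathrm{Adv}_D^2\le\sum_{j_1+\dots+j_{2n}\le D}\mathbb E\langle v,v'\rangle^{\sum_ij_i}\prod_{i=1}^{2n}\mathbb EH_{j_i}(y)^2 .$$
For $j\le D$ we have $0\le\mathbb E\langle v,v'\rangle^j\le(D/d)^{j/2}$. Put $\varrho=81M^2\sqrt{D/d}$. By (10),
$$1+\mathrm{Adv}_D^2\le\Big(1+4\eta^2\sum_{j\ge4}\varrho^j\Big)^{2n}.$$
The lower bound on $d$ gives $\varrho^2\le C/(\eta\sqrt n\log n)=o(1)$. The right side is therefore at most $\exp(Cn\eta^2\varrho^4)\le\exp(C/\log^2n)$. This proves part 1.

*Part 2.* With probability $1-O(1/n)$, all labels satisfy $y^2\le4\log n$. Given $v$, the planted sample is therefore within total variation $O(1/n)$ of a sample from a Huber mixture of rate $\eta$. The inliers of that mixture are jointly Gaussian, with $\langle v,x\rangle=by+\sqrt{1-g}\,Z$.

Embed $\mathbb R^d$ in $\mathcal H$ and multiply the features by $d^{-\alpha/2}$. The inlier covariance then has $d$ positive eigenvalues, all at most $d^{-\alpha}$. The smallest is
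$$\mu=d^{-\alpha}(1-g+b^2)\ge c\,(Dk_g\log n)^{-\alpha}/\log n,$$
with eigenvector $v$. The inequality holds in each of the three cases. The regression vector $f^*$ is a positive multiple of $v$, and the ratio of noise variance to signal variance is $(1-g)/b^2$.

Rescale the labels so that the signal variance is
$$\delta^2=100\,k_g^{-\beta}/(D\log n)^{\beta+3}.$$
For large $n$ we have $\delta^2\le\mu^{2r}$, which is the source condition. In the third case the noise is zero. In the first two cases, the first inequality in (2) is an equality at $k_g$, so
$$\frac{\sigma^2b^2}{1-g}\ge\frac{c\,\sigma^2\epsilon\psi(k_g)}{\log n}=\frac{c\,k_g^{-\beta}}{\log n}\ge\delta^2 .$$
The noise variance is thus at most $\sigma^2$, and the inlier model belongs to $\mathcal P(\alpha,r,\sigma)$.

The test runs the estimator on the first $n$ rescaled samples to obtain $\hat f_1$. It applies an independent uniformly random rotation of $\mathbb R^d$ to the other $n$ features, runs the estimator again, and rotates the answer back to obtain $\hat f_2$. Both answers are projected onto $\mathbb R^d$. The test accepts if they are nonzero and the cosine of their angle is at least $0.9$.

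Under $\mathbb P_1$, both risks are at most $\delta^2/100=\mu\|f^*\|^2/100$ with probability at least $0.8-o(1)$. In that event $\|\hat f_i-f^*\|\le\|f^*\|/10$ for both $i$, and the test accepts.

Under $\mathbb P_0$, the rotated data are independent of the rotation. A nonzero $\hat f_2$ therefore has a uniform direction, independent of $\hat f_1$. Since $d\ge\log n$, the test accepts with probability $o(1)$. ∎

### D.2 Proof of Proposition 11

**Proof.** For the term $\sigma^2\epsilon^2$, take one feature of unit variance, noise variance $\sigma^2$, and $f^*=\pm c\sigma\epsilon$. The two laws are within total variation $\eta$, so they have a common Huber contamination of rate $\eta$ [CGR18]. No output has risk below $c^2\sigma^2\epsilon^2$ under both.

For the other terms we use no corruption. Let $\Sigma=d^{-\alpha}I_d$, and give $\Sigma^{1/2}f^*$ the prior $\mathcal N(0,d^{-1-\beta}I_d/100)$. The source condition holds with prior probability at least $0.99$.

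Let $X$ be the whitened $n\times d$ design matrix. For $\sigma>0$, the posterior is Gaussian with precision $100d^{1+\beta}I+\sigma^{-2}X^\top X$. With probability at least $0.99$ we have $\operatorname{Tr}X^\top X\le100nd$. At least $d/2$ posterior variances are then at least $c\min\{d^{-1-\beta},\sigma^2/n\}$. If $d=2n$, then for every $\sigma\ge0$ the posterior equals the prior on $\ker X$, which has dimension at least $d/2$.

By Anderson's inequality, any output has risk at least $c\min\{d^{-\beta},\sigma^2d/n\}$ with posterior probability at least $1/2$. When $d=2n$, the same holds with $cd^{-\beta}$. An estimator achieving a smaller risk would succeed with overall probability at least $0.9\cdot0.99>0.51$, a contradiction.

Taking $d=\lceil(n/\sigma^2)^{1/(\beta+1)}\rceil$ when $\sigma>0$, and then $d=2n$, gives the remaining two terms of $R_{\rm stat}$. ∎
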